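\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathsf{H}}

\begin{document}
\title{Differentially Private Energy Sharing over Rayleigh MIMO Channels: The Optimal Convergence Factor up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prosumers who share energy must find a clearing price in few communication rounds without disclosing their costs. Gu, Weng, and Chen proved that an over-the-air price iteration approaches the equilibrium geometrically, up to a noise floor, if the market sensitivity is large enough. Their convergence factor does not depend on the number $N_r$ of receive antennas. In this paper, we show that antennas can replace rounds. We consider $I$ single-antenna prosumers with smooth, strongly convex costs, smooth, strongly concave utilities, and bounded bids. The curvature bounds and a price range are public, and each prosumer knows its channel. Our algorithm sends one complex symbol per prosumer per round and has a strictly smaller worst-case factor for every market sensitivity. Under Rayleigh scattering, it contracts the initial error by $1/\min\{N_r,\sqrt I\}$ per round, up to factors polylogarithmic in $I$. This holds for fixed game constants and privacy budget, $O(\log I)$ rounds, and polynomially bounded link parameters with signal-to-noise ratio at least $1/I$. We prove that no protocol contracts faster in the worst case, up to a logarithmic factor, even with arbitrary coding, full feedback, and no privacy. Consequently, if $N_r=I^{\alpha+o(1)}$ with $0<\alpha<1$ and the weakest link is strong enough, the minimax mean squared error after a fixed number $K$ of private rounds is $I^{-2\min\{K\alpha,K/2,1\}+o(1)}$.
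\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{ouseholds} with solar panels and batteries both buy and sell electricity. An energy sharing market lets these \emph{prosumers} trade with each other at a common price. The equilibrium price depends on cost and utility functions that only their owners know, so a platform has to find it by exchanging messages with them.

Over-the-air (OTA) aggregation lets all prosumers use the same wireless resource at once. The remaining communication cost is the number of rounds. Each round adds delay and reveals more about the prosumers to the base station (BS), a loss that differential privacy (DP) measures.

Gu, Weng, and Chen~\cite{gu} studied this problem for a multiple-input multiple-output (MIMO) uplink. Their main theorem bounds the mean squared price error after $K$ rounds by a geometric term $\rho^K|\lambda^0-\lambda^\star|^2$ plus a noise floor, under a lower bound on the market sensitivity. The antenna array affects the noise and the privacy loss in their analysis, but has no effect on $\rho$. This paper asks how small the convergence factor can be made on the same uplink.

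\subsection{Related Work}
\subsubsection{Energy Sharing and Price Search}
The game considered here and its noiseless bidding process are from~\cite{chen}, and the private wireless version is from~\cite{gu}. Finding the price is a scalar root-finding problem. With exact function values, the envelope method of Sikorski and Wo\'zniakowski~\cite{sikorski} improves on fixed-point iteration, and Gal and Miranker~\cite{gal} study several evaluations per round. Our price update uses both ideas, and the factor $\theta_1$ in \eqref{eq:theta} is that of the envelope method. Bisection with noisy values is analyzed in~\cite{zhu,yu}. These works take the evaluations as given and \textit{do not ask how many of them one wireless transmission can deliver}.

\subsubsection{Wireless Communication in Distributed Systems}
MIMO aggregation can compute several sums at once when the transmitters also have several antennas~\cite{zhuhuang}. Near-orthogonality of random channels is used for aggregation in~\cite{wei}. We instead use the channel of a single-antenna prosumer as a random projection of its data. The encoder is a form of the hemisphere mechanism of Duchi, Jordan, and Wainwright~\cite{djw}, and the channel plays the part of the public randomness in the one-bit protocols of Bassily and Smith~\cite{bassily}.

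The closest converse results concern the intersection of two monotone curves. Chan and Chen~\cite{chan} and Assadi, Karpov, and Zhang~\cite{assadi} prove tradeoffs between rounds and memory or communication for that problem. We follow their use of nested instances, together with round elimination in the style of~\cite{nisan}. Those results \textit{do not treat many transmitters on a noisy shared channel}, which is where the threshold $\sqrt I$ appears.

\subsubsection{Privacy Protection}
Receiver noise can provide DP through power control~\cite{liusimeone}. Multi-antenna receivers are considered in~\cite{liuyan,liang}, and the contraction factor in~\cite{liuyan} is again set by curvature alone. We use two further known techniques: artificial noise directed away from the intended receive direction~\cite{goel}, and a privacy budget concentrated on late iterations~\cite{kuru,hong}. To our knowledge, \textit{no earlier work determines how the best convergence factor depends on the array size}.

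\subsection{Contributions and Organization}
We keep the game, the curvature assumptions, and the uplink of~\cite{gu}. We additionally assume that the curvature bounds and a price range are public, and that each prosumer knows its whole channel vector. There are two contributions.

1) \emph{A Faster Private Algorithm}: A bid is real, so the quadrature component of the transmitted symbol carries no data in~\cite{gu}. We use it to send a sketch of the prosumer's demand curve. Theorem~\ref{thm:upper} needs no condition on the market sensitivity, and its convergence factor is always smaller than the worst-case factor of~\cite{gu}. Under Rayleigh scattering the factor has order $1/\min\{N_r,\sqrt I\}$ up to logarithms, in the parameter range stated in the abstract.

2) \emph{A Converse for All Protocols}: Theorem~\ref{thm:lower} shows that this order cannot be improved by more than a logarithmic factor, for any channel with polynomially bounded parameters. For $N_r=I^{\alpha+o(1)}$, $0<\alpha<1$, and a sufficiently strong weakest link, Corollary~\ref{cor:minimax} gives the exact minimax error exponent for every fixed $K$. In that regime a constant number of rounds attains the accuracy of a trusted curator's Gaussian mechanism, whereas the iteration of~\cite{gu} needs $\Omega(\log I)$ rounds to make its error polynomially small.

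Section~\ref{sec:game} describes the game and Section~\ref{sec:comm} the transmission scheme. Section~\ref{sec:alg} gives the algorithm and the main results. Section~\ref{sec:case} evaluates the bounds, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Energy Sharing Game}\label{sec:game}
There are $I\ge2$ prosumers. Prosumer $i$ produces $p_i$ at cost $f_i(p_i)$ and consumes $d_i$ with utility $u_i(d_i)$, where $f_i$ and $u_i$ are twice differentiable on $\R$. Let $a>0$ be the market sensitivity and put $A=a(I-1)$. At price $\lambda$, the prosumer solves
\begin{equation}\label{eq:local}
\max_{p_i,d_i}\ u_i(d_i)-f_i(p_i)-\lambda(d_i-p_i)-\frac{(d_i-p_i)^2}{2A}.
\end{equation}
The solution determines its net demand $q_i(\lambda)=d_i-p_i$ and its bid $b_i(\lambda)=q_i(\lambda)+a\lambda$. The price $\lambda^\star$ of the generalized Nash equilibrium is the root of $\bar q=I^{-1}\sum_iq_i$~\cite{chen,gu}. The first two assumptions below are those of~\cite{gu}.

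\begin{assumption}\label{as:1}
Every $u_i$ is $\mu_u$-strongly concave and every $f_i$ is $\mu_f$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:2}
Every $u_i'$ is $L_u$-Lipschitz and every $f_i'$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:3}
These four constants are public. So are an interval $\Lambda=[\lambda^0-R,\lambda^0+R]$ containing $\lambda^\star$ and a number $L$ such that $|b_i(\lambda)|\le L$ for all $i$ and all $\lambda\in\Lambda$.
\end{assumption}

Put $\gamma_-=1/L_u+1/L_f$ and $\gamma_+=1/\mu_u+1/\mu_f$. We exclude the degenerate case $\gamma_-=\gamma_+$, in which all demand curves are lines of known slope. Define
\begin{equation}
m=\frac{A\gamma_-}{A+\gamma_-},\qquad M=\frac{A\gamma_+}{A+\gamma_+},\qquad \kappa=\frac{M-m}{M+m}.
\end{equation}

\begin{lemma}\label{lem:slopes}
Under Assumptions~\ref{as:1}--\ref{as:2}, all difference quotients of $q_i$ lie in $[-M,-m]$. Conversely, every $C^1$ function on $\R$ with derivative in $[-M,-m]$ is the net demand of a prosumer satisfying these assumptions.
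\end{lemma}

In this notation, Theorem~1 of~\cite{gu} concerns the iteration $\lambda^k=\lambda^{k-1}+\bar q(\lambda^{k-1})/a+e^k$ with noise power $\sigma_e^2$. It states that if $a>M/2$, then
\begin{equation}\label{eq:old}
\E|\lambda^K-\lambda^\star|^2\le\rho^K|\lambda^0-\lambda^\star|^2+\frac{1-\rho^K}{1-\rho}\,\sigma_e^2 .
\end{equation}
The value of $\rho$ that is valid for all games satisfying Assumptions~\ref{as:1}--\ref{as:2} is given by
\begin{equation}\label{eq:rho}
\sqrt\rho=\max\{|1-m/a|,\ |1-M/a|\}\ge\kappa .
\end{equation}

\section{Communication-Aware Implementation}\label{sec:comm}
In round $k$, prosumer $i$ sends one symbol $x_i^k\in\mathbb C$ of expected power at most $P$. The BS receives
\begin{equation}\label{eq:channel}
\mathbf y^k=\sum_i\mathbf h_ix_i^k+\mathbf z^k,\qquad \mathbf z^k\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I_{N_r}),
\end{equation}
where $\sigma_z>0$ and the noise is independent across rounds. The channels are static, and the downlink is error-free. The BS knows all channels and prosumer $i$ knows $\mathbf h_i$. Fix a unit combining vector $\mathbf f_0$ whose gains $g_i=\mathbf f_0^\He\mathbf h_i$ are nonzero, and put $g_{\min}=\min_i|g_i|$. Let the columns of $\mathbf U$ be an orthonormal basis of $\mathbf f_0^\perp$.

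\begin{assumption}[Rayleigh scattering]\label{as:4}
The vectors $\mathbf U^\He\mathbf h_i$ are i.i.d.\ $\mathcal{CN}(\mathbf 0,\mathbf I_{N_r-1})$, independently of the gains $(g_i)$ and of the game.
\end{assumption}

This holds for the i.i.d.\ Rayleigh model simulated in~\cite{gu} when $\mathbf f_0$ is chosen in advance. It also allows a line-of-sight component along $\mathbf f_0$. It does not cover a combiner optimized over the realized channels. We condition on $(g_i)$ throughout, so error bounds under Assumption~\ref{as:4} average over the noise and over the single draw of $(\mathbf U^\He\mathbf h_i)$.

\subsection{Bid Encoding and Scaling}
Fix $N\in\{1,N_r\}$. In each round the platform announces a center $c\in\Lambda$ and a half-width $w$. These define the grid
\[
c_l=c+l\Delta,\qquad |l|\le N-1,\qquad \Delta=w/N .
\]
Let $D=2(N_r-1)$, let $\mathrm j=\sqrt{-1}$, and let $\operatorname{vec}$ stack real and imaginary parts. The \emph{signature} of prosumer $i$ is
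\[
\mathbf v_i=\sqrt2\operatorname{vec}\bigl(\mathrm j\,e^{-\mathrm j\arg g_i}\mathbf U^\He\mathbf h_i\bigr)\in\R^D .
\]
Under Assumption~\ref{as:4} the signatures are independent standard Gaussian vectors.

If $N=N_r>1$, the grid has $D$ cells. By Lemma~\ref{lem:slopes}, the equations
\begin{equation}\label{eq:phi}
q_i(c_{l-1})-q_i(c_l)=\Delta\Bigl(\frac{M+m}2+\frac{M-m}2\,\phi_{i,l}\Bigr),\qquad 2-N\le l\le N-1,
\end{equation}
define a vector $\boldsymbol\phi_i\in[-1,1]^D$ of normalized slopes. The prosumer compresses it to the \emph{sketch}
\begin{equation}
t_i=\frac{\|\boldsymbol\phi_i\|_2}{\sqrt D}\operatorname{sgn}\langle\mathbf v_i,\boldsymbol\phi_i\rangle\in[-1,1].
\end{equation}
If $N=1$, set $t_i=0$. The transmitted symbol is $x_i^k=e^{-\mathrm j\arg g_i}(x_{i,1}+\mathrm jx_{i,2})$, where
\begin{equation}\label{eq:tx}
x_{i,1}=\frac{\sqrt{\eta_k}}{|g_i|}\bigl(b_i(c)+\sigma_kn_{i,1}^k\bigr),\qquad
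x_{i,2}=\frac{\sqrt P}2\bigl(\beta t_i+n_{i,2}^k\bigr).
\end{equation}
The variables $n_{i,1}^k,n_{i,2}^k$ are independent $\mathcal N(0,1)$. The parameters $\beta\in(0,1]$, $\eta_k>0$, and $\sigma_k\ge0$ are fixed in advance and satisfy
\begin{equation}\label{eq:power}
\eta_k(L^2+\sigma_k^2)\le Pg_{\min}^2/2 .
\end{equation}
Each component then has power at most $P/2$. The component $x_{i,1}$ is an aligned noisy bid, as in~\cite{gu}.

\subsection{Receive Combining and Normalization}
The BS estimates the mean net demand at the center by
\begin{equation}\label{eq:level}
\hat q_0=\frac{\operatorname{Re}(\mathbf f_0^\He\mathbf y^k)}{I\sqrt{\eta_k}}-ac=\bar q(c)+\xi_k,\qquad
\xi_k\sim\mathcal N(0,\nu_k^2),\qquad \nu_k^2=\frac{\sigma_k^2}I+\frac{\sigma_z^2}{2I^2\eta_k}.
\end{equation}
The quadrature components do not enter this estimate. The other antenna directions give
\begin{equation}\label{eq:r}
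\mathbf r=\sqrt2\operatorname{vec}(\mathbf U^\He\mathbf y^k)=\sum_i\bigl(x_{i,2}\mathbf v_i+x_{i,1}\mathbf J\mathbf v_i\bigr)+\tilde{\mathbf z},\qquad \tilde{\mathbf z}\sim\mathcal N(\mathbf 0,\sigma_z^2\mathbf I_D).
\end{equation}
Here $\mathbf J$ is the orthogonal antisymmetric matrix that represents multiplication by $-\mathrm j$. For $N>1$ and a deterministic grid, rotation invariance gives
\begin{equation}\label{eq:mean}
\E[t_i\mathbf v_i]=\sqrt{2/(\pi D)}\;\boldsymbol\phi_i .
\end{equation}
Thus the channel expands each scalar sketch into a vector whose mean is proportional to the whole slope vector. The BS sets
\begin{equation}\label{eq:shape}
\hat{\boldsymbol\phi}=\frac{\sqrt{2\pi D}}{\beta I\sqrt P}\,\mathbf r,\qquad
\hat q_{l-1}-\hat q_l=\Delta\Bigl(\frac{M+m}2+\frac{M-m}2\,\hat\phi_l\Bigr).
\end{equation}
Together with \eqref{eq:level}, this estimates $\bar q$ at $2N_r-1$ prices from one channel use.

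\subsection{Potential Privacy Leakage at the Base Station}
The BS follows the protocol but may apply any test to $(\mathbf y^1,\dots,\mathbf y^K)$. It knows the channels and may know the data of all prosumers but one. It does not see their noise samples. Our privacy guarantees apply to this entire view, for each channel realization.

\section{Equilibrium Seeking with Differential Privacy}\label{sec:alg}
\subsection{Preliminaries on DP}
Two games are \emph{adjacent} if they differ in one pair $(f_i,u_i)$ and both obey the curvature and bid bounds.

\begin{definition}[Gaussian DP~\cite{dong}]
A mechanism is $\mu$-GDP if, for all adjacent games and at every type~I error level, each test between them has type~II error at least that of the best test between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.
\end{definition}

An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP~\cite{dong}. A $\mu$-GDP mechanism is $(\epsilon,\delta)$-DP with $\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$ for every $\delta\in(0,1)$.

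\subsection{Algorithm Design}
Choose a horizon $K\ge1$ and a tolerance $\omega\in(0,1]$. Put
\begin{equation}
\ell=\ln\frac{168KIN_r}{\omega^2},\qquad \zeta=\frac1\beta\sqrt{\frac\ell I\Bigl(1+\frac{\sigma_z^2}{IP}\Bigr)},
\end{equation}
\begin{equation}\label{eq:theta}
\theta_1=\frac{M-m}{2M},\qquad \theta_2=\frac{M-m}{2MN_r}+10\,\frac{M-m}m\,\zeta,\qquad \theta=\min\{\theta_1,\theta_2\}<\frac12 .
\end{equation}
Take $N=N_r$ if $\theta_2<\theta_1$, and $N=1$ otherwise. The search radii are
\begin{equation}\label{eq:radii}
R_0=R,\qquad R_k=\theta R_{k-1}+\tau_k\nu_k/m,\qquad \tau_k=\sqrt{8(K-k)\ln(1/\theta)} .
\end{equation}
An exact value $\bar q(c_l)$ confines the root between $c_l+\bar q(c_l)/M$ and $c_l+\bar q(c_l)/m$. The platform therefore computes
\begin{equation}\label{eq:bracket}
\begin{aligned}
\lambda_-&=\max\Bigl\{c-w,\ \max_l\bigl(c_l+\min\{\hat q_l/m,\hat q_l/M\}\bigr)\Bigr\},\\
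\lambda_+&=\min\Bigl\{c+w,\ \min_l\bigl(c_l+\max\{\hat q_l/m,\hat q_l/M\}\bigr)\Bigr\},
\end{aligned}
\end{equation}
and moves to their midpoint, whether or not $\lambda_-\le\lambda_+$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Energy Sharing Bidding with Quadrature Sketches}\label{alg:main}
\For{$k=1,\dots,K$}{
\eIf{$N=1$}{$c:=\lambda^{k-1}$ and $w:=R_{k-1}$\;}{
$c:=\lambda^{k-1}$ rounded toward $\lambda^0$ to the lattice $\lambda^0+(R_{k-1}/I)\mathbb Z$\;
$w:=(1+1/I)R_{k-1}$\;}
The platform broadcasts $(c,w)$\;
\textbf{prosumer update:} all prosumers transmit \eqref{eq:tx} simultaneously\;
\textbf{platform update:} compute \eqref{eq:level}, then \eqref{eq:shape} if $N>1$, then \eqref{eq:bracket}\;
$\lambda^k:=$ the projection of $(\lambda_-+\lambda_+)/2$ onto $\Lambda\cap[c-w,c+w]$\;
}
\KwOut{$\lambda^K$}
\end{algorithm}

Because the channel is static, later centers depend on the signatures. Rounding leaves few possible centers near $\lambda^\star$, which lets us control this dependence.

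\subsection{Privacy Budget Analysis}
The quadrature noise hides the sketch. When prosumers sufficiently outnumber antennas, it also masks the bids in every receive direction except the one used in \eqref{eq:level}. The second effect is measured by
\begin{equation}\label{eq:psi}
\psi=\max_i\ \min\Bigl\{\|\mathbf o\|_2:\ \mathbf o\in\R^I,\ \sum_jo_j|g_j|=0,\ \sum_jo_j\mathbf v_j=\mathbf J\mathbf v_i\Bigr\},
\end{equation}
with $\min\emptyset=\infty$. This number depends only on the channel, and it is zero if $N_r=1$.

\begin{proposition}\label{prop:privacy}
For every channel realization, the view of the BS in Algorithm~\ref{alg:main} is $\mu$-GDP with
\begin{align}
\mu^2&=\sum_k\frac{4L^2}{\sigma_k^2}+4K\beta^2&&\text{if all }\sigma_k>0,\label{eq:privA}\\
\mu^2&=\sum_k\frac{4L^2}{I^2\nu_k^2}+K(2\beta+3\psi)^2&&\text{if all }\sigma_k=0.\label{eq:privB}
\end{align}
\end{proposition}

In particular, by \eqref{eq:privA}, a budget $\mu\le1$ allows $\beta$ of order $\mu/\sqrt K$ for any array size.

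\subsection{Convergence Analysis}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:1}--\ref{as:4} and \eqref{eq:power} hold. For every $a>0$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\bigl(\E|\lambda^K-\lambda^\star|^2\bigr)^{1/2}\le(4\theta^K+\omega)R+\frac1m\Bigl(\nu_K+7\sum_{j=1}^{K-1}\theta^{j/2}\nu_{K-j}\Bigr).
\end{equation}
If the algorithm is run with $N=1$ and $\theta=\theta_1$, the bound holds without Assumption~\ref{as:4} and without the term $\omega R$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. By \eqref{eq:rho}, we always have $\theta\le\theta_1<\kappa\le\sqrt\rho$. Moreover, for fixed $M/m$, $\sigma_z^2\le IP$, and $\beta$ of order $\mu/\sqrt K$,
\begin{equation}\label{eq:order}
\theta=O\Bigl(\frac1{N_r}+\frac1\mu\sqrt{\frac{K\ell}I}\Bigr).
\end{equation}
The comparison is between worst-case factors. For a particular game or a small $K$, the bound \eqref{eq:old} can be smaller than \eqref{eq:main}. At equal noise per round its floor can also be lower, because a slow iteration averages many rounds; we compare the floors at equal privacy below. We do not claim the asymptotic unbiasedness that~\cite{gu} proves for quadratic games.

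The next result shows that the dependence of \eqref{eq:order} on $N_r$ and on $I$ is necessary.

\begin{definition}
In a \emph{$K$-round protocol}, everyone knows the channel, and a shared random seed independent of the game is available. In round $k$, prosumer $i$ draws $x_i^k$ with fresh private randomness from a distribution of second moment at most $P$. This distribution may depend arbitrarily on $(f_i,u_i)$, the seed, the prosumer's earlier random draws, and $\mathbf y^1,\dots,\mathbf y^{k-1}$. The output $\hat\lambda$ is a function of the seed and $\mathbf y^1,\dots,\mathbf y^K$.
\end{definition}

Let $L_0=a(|\lambda^0|+R)+\gamma_+R$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_*>0$ with the following property. Let $K\ge1$, $L\ge L_0$, $\bar h>0$, and $\Gamma=\ln(e+I^2P\bar h^2/\sigma_z^2)$. There is a distribution on games satisfying Assumptions~\ref{as:1}--\ref{as:3} such that, for every channel with $\max_i\|\mathbf h_i\|_2\le\bar h$ and every $K$-round protocol, private or not,
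\begin{equation}
\bigl(\E|\hat\lambda-\lambda^\star|^2\bigr)^{1/2}\ge c_*\kappa R\left(\frac{c_*\kappa}{\Gamma\min\{N_r,\sqrt I\}}\right)^{K}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Suppose that the game constants and $\mu$ are fixed, $K=O(\log I)$, $\sigma_z^2\le IP$, and $N_r$, $\bar h$, $P/\sigma_z^2$, and $1/\omega$ are polynomially bounded in $I$. Then the factors in Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a power of $\log I$.

We now calibrate the noise. One prosumer can move $\lambda^\star$ by at most $2L/(mI)$. A trusted curator who computes $\lambda^\star$ and applies the Gaussian mechanism with this sensitivity has root mean squared error $2L/(mI\mu)$.

\begin{corollary}\label{cor:calib}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and let $0<\mu\le1$ and $0<s\le1/2$. Set $\sigma_k=0$ and $\beta=\frac\mu5\sqrt{s/K}$, and choose $\eta_k$ so that
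\[
\nu_{K-j}=\frac{2L}{I\mu}\cdot\frac{\theta^{-j/4}}{\sqrt{(1-s)(1-\sqrt\theta)}},\qquad 0\le j<K .
\]
Suppose that
\begin{equation}\label{eq:cond}
4Pg_{\min}^2\ge\mu^2\sigma_z^2,\qquad \beta^2(I-1)\ge16(N_r+\ell).
\end{equation}
Run Algorithm~\ref{alg:main} if $\psi\le\beta$. Otherwise transmit nothing and output $\lambda^0$. This protocol is $\mu$-GDP for every channel realization, and its root mean squared error is at most
\begin{equation}\label{eq:calib}
(4\theta^K+2\omega)R+\frac{1+6\theta^{1/4}}{(1-\theta^{1/4})\sqrt{(1-s)(1-\sqrt\theta)}}\cdot\frac{2L}{mI\mu}.
\end{equation}
\end{corollary}

The coefficient of $2L/(mI\mu)$ is bounded by a universal constant and tends to $1$ as $s,\theta\to0$.

\begin{corollary}\label{cor:minimax}
Fix $a$, the curvature constants, $\Lambda$, $L\ge2L_0$, $\mu\in(0,1]$, and $K\ge1$. Under Assumption~\ref{as:4}, let $I\to\infty$ with $N_r=I^{\alpha+o(1)}$, where $0<\alpha<1$. Suppose that $\sigma_z^2\le P\min\{I,4g_{\min}^2/\mu^2\}$ and that $P/\sigma_z^2$ and $\max_i|g_i|$ are polynomially bounded in $I$. Consider all $K$-round protocols whose output is $\mu$-GDP for every channel realization, and all games satisfying Assumptions~\ref{as:1}--\ref{as:3}. Then
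\begin{equation}
\inf_{\text{protocols}}\ \sup_{\text{games}}\ \E|\hat\lambda-\lambda^\star|^2=I^{-2\min\{K\alpha,\,K/2,\,1\}+o(1)} .
\end{equation}
If $K\min\{\alpha,1/2\}>1$, the protocol of Corollary~\ref{cor:calib} with $s=1/\ln I$ and $\omega=I^{-2}$ has mean squared error at most $(1+o(1))(2L/(mI\mu))^2$.
\end{corollary}

For comparison, take a quadratic game whose slope attains the maximum in \eqref{eq:rho} and whose equilibrium price is $\lambda^0+R$. The iteration of~\cite{gu} has bias $\rho^{K/2}R\ge\kappa^KR$ on this game. It therefore needs $\Omega(\log I)$ rounds to make the error polynomially small, for any $N_r$. Its noise variance is calibrated in proportion to $K$, so its noise floor is then $\Omega(I^{-2}\log I)$ at a fixed privacy budget.

\section{Case Study}\label{sec:case}
This section evaluates the bounds; it reports no simulations. The coefficients in~\cite[Table~I]{gu} satisfy $f_i''\in[0.024,0.036]$ and $-u_i''\in[0.012,0.016]$. Table~\ref{tab:factors} uses these ranges with $a=100$. Its second row also uses $K=3$, $\beta=1$, $\omega=10^{-5}$, and $P/\sigma_z^2=10$, so the sketch contributes $12$ to $\mu^2$ in \eqref{eq:privA}.

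\begin{table}[ht]
\centering
\caption{Guaranteed contraction of the root mean squared error per round.}\label{tab:factors}
\begin{tabular}{ccccc}
\toprule
$I$&$N_r$&$\sqrt\rho$ of~\cite{gu}&$\theta_1$&$\theta$\\
\midrule
$3$&$8$&$0.378$&$0.096$&$0.096$\\
$10^6$&$64$&$0.250$&$0.139$&$0.029$\\
\bottomrule
\end{tabular}
\end{table}

With our constants, the guaranteed benefit of the sketch appears only in large populations. In the setting of Corollary~\ref{cor:minimax}, exactly four rounds are necessary and sufficient for mean squared error $O(I^{-2})$ when $\alpha=0.3$, and exactly three when $\alpha=0.4$. Increasing $\alpha$ beyond $1/2$ does not change the exponent.

The first condition in \eqref{eq:cond} comes from channel inversion. Under pure Rayleigh fading, $g_{\min}^2$ is typically of order $1/I$, so the condition requires $P/\sigma_z^2$ of order $I\mu^2$. At lower power Theorem~\ref{thm:upper} still applies, with a noise term set by the channel.

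\section{Conclusion}\label{sec:conc}
We improved the convergence theorem for private OTA energy sharing by sending a sketch of each demand curve in the unused half of the bid symbol. With public curvature and price bounds, the condition on the market sensitivity disappears. Under Rayleigh scattering, and in the parameter range given after Theorem~\ref{thm:lower}, the best worst-case convergence factor is $1/\min\{N_r,\sqrt I\}$ up to logarithms. The logarithmic gap, the optimal dependence on $M/m$, and achievability on correlated channels remain open.

\appendices
\section{Proof of Lemma~\ref{lem:slopes}}
The optimality conditions of \eqref{eq:local} are $f_i'(p_i)=u_i'(d_i)=t$, where $t=\lambda+q_i/A$. Put $Q(t)=(u_i')^{-1}(t)-(f_i')^{-1}(t)$. Each difference quotient of $Q$ equals $-\gamma$ for some $\gamma\in[\gamma_-,\gamma_+]$. The corresponding quotient of $\lambda=t-Q(t)/A$ is $1+\gamma/A$. Hence $t\mapsto\lambda$ is a bijection of $\R$, and the quotient of $q_i$ with respect to $\lambda$ is $-A\gamma/(A+\gamma)\in[-M,-m]$.

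Conversely, let $q$ be $C^1$ with $-q'\in[m,M]$. Since $M<A$, the map $\lambda\mapsto t=\lambda+q(\lambda)/A$ is a $C^1$ diffeomorphism of $\R$. The function $Q(t)=q(\lambda(t))$ satisfies $-Q'=(1-\vartheta)\gamma_-+\vartheta\gamma_+$ for a continuous $\vartheta:\R\to[0,1]$. Choose $p$ with $p'=(1-\vartheta)/L_f+\vartheta/\mu_f$ and put $d=p+Q$. Then $-d'=(1-\vartheta)/L_u+\vartheta/\mu_u$. Antiderivatives $f$ of $p^{-1}$ and $u$ of $d^{-1}$ are $C^2$, satisfy Assumptions~\ref{as:1}--\ref{as:2}, and have net demand $q$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:privacy}}
Fix the channel and the earlier received vectors. In real coordinates, $\mathbf y^k$ is a data-dependent mean plus a data-independent linear image of a standard Gaussian vector. That vector consists of all $n_{j,1}^k$, all $n_{j,2}^k$, and the standardized channel noise. If the change of mean between adjacent games can be reproduced by a shift of this vector of norm at most $\mu_k$, the round is $\mu_k$-GDP by post-processing.

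Let the games differ at prosumer $i$. Its bid changes by at most $2L$ and its sketch by at most $2$. The change of the sketch is reproduced by shifting $n_{i,2}^k$ by at most $2\beta$. If $\sigma_k>0$, the change of the bid is reproduced by shifting $n_{i,1}^k$ by at most $2L/\sigma_k$. So we may take $\mu_k^2=4L^2/\sigma_k^2+4\beta^2$.

Now let $\sigma_k=0$, and let $x$ be the change of $x_{i,1}$. It changes $\operatorname{Re}(\mathbf f_0^\He\mathbf y^k)$ by $|g_i|x$, leaves $\operatorname{Im}(\mathbf f_0^\He\mathbf y^k)$ fixed, and changes $\mathbf r$ by $x\mathbf J\mathbf v_i$. We have $|g_ix|\le2L\sqrt{\eta_k}$, and $\operatorname{Re}(\mathbf f_0^\He\mathbf z^k)$ has standard deviation $I\sqrt{\eta_k}\,\nu_k$. The first change is therefore a shift of one standardized noise coordinate by at most $2L/(I\nu_k)$.

Let $\mathbf o$ attain the minimum in \eqref{eq:psi} for prosumer $i$. Shifting $(n_{j,2}^k)_j$ by $2x\mathbf o/\sqrt P$ changes $\mathbf r$ by $x\mathbf J\mathbf v_i$ and leaves $\mathbf f_0^\He\mathbf y^k$ fixed. By \eqref{eq:power}, $|x|\le\sqrt{2P}$, so this shift has norm at most $3\psi$. Thus we may take $\mu_k^2=4L^2/(I\nu_k)^2+(2\beta+3\psi)^2$. Composition proves both formulas. \hfill$\square$

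\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\textbf{Step 1: One price update.} We claim that if $|c-\lambda^\star|\le w$ in round $k$, then
\begin{equation}\label{eq:onestep}
|\lambda^k-\lambda^\star|\le\frac{M-m}{2MN}\,w+\frac1m\max_l|\hat q_l-\bar q(c_l)| .
\end{equation}
Suppose first that all estimates are exact. Lemma~\ref{lem:slopes} gives $\lambda_-\le\lambda^\star\le\lambda_+$. Suppose that $c_l\le\lambda^\star\le c_l+\Delta$ for a grid point $c_l$, and put $q=\bar q(c_l)\ge0$. Either $c_l+\Delta=c+w$, or $c_l+\Delta$ is a grid point at which $\bar q\le0$. In both cases $\lambda_+\le c_l+\min\{q/m,\Delta\}$. Also $\lambda_-\ge c_l+q/M$. Hence
\[
\lambda_+-\lambda_-\le\min\{q/m,\Delta\}-q/M\le(1-m/M)\Delta .
\]
The remaining case, $c-w\le\lambda^\star<c_{1-N}$, is symmetric. So the midpoint has error at most the first term of \eqref{eq:onestep}. Both $\lambda_-$ and $\lambda_+$ are $1/m$-Lipschitz functions of $(\hat q_l)$ in the maximum norm. The final projection is onto an interval containing $\lambda^\star$ and cannot increase the error. This proves \eqref{eq:onestep}.

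\textbf{Step 2: The sketch on a deterministic grid.} Let $N>1$. Then $\theta_2<\theta_1$, which forces $\zeta<1/20$. Since $\ell\ge1$, it follows that $\ell\le I$ and $I>400$. Fix a round $k$, a deterministic center $c\in\Lambda$, and a unit vector $\mathbf e\in\R^D$. The variables $X_i=\langle\mathbf e,\mathbf v_i\rangle$ and $X_i'=\langle\mathbf e,\mathbf J\mathbf v_i\rangle$ are independent standard Gaussians, because $\mathbf J$ is orthogonal and antisymmetric. By \eqref{eq:r}, $\langle\mathbf e,\mathbf r-\E\mathbf r\rangle=Z_1+Z_2+Z_3$, where
\begin{gather*}
Z_1=\frac{\beta\sqrt P}2\sum_i\bigl(t_iX_i-\E[t_iX_i]\bigr),\qquad
Z_2=\sum_i\frac{\sqrt{\eta_k}\,b_i(c)}{|g_i|}X_i',\\
Z_3=\sum_i\Bigl(\frac{\sqrt P}2n_{i,2}^kX_i+\frac{\sqrt{\eta_k}\,\sigma_k}{|g_i|}n_{i,1}^kX_i'\Bigr)+\langle\mathbf e,\tilde{\mathbf z}\rangle .
\end{gather*}
The variable $Y=t_iX_i$ satisfies $|Y|\le|X_i|$. Jensen's inequality and the arithmetic-geometric mean inequality give, for real $x$,
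\[
\E e^{x(Y-\E Y)}\le\E e^{xY}\,\E e^{-xY}\le(\E\cosh xY)^2\le e^{x^2}.
\]
The summands of $Z_1$ are independent, so $\Pr(|Z_1|>\sqrt{IP\ell})\le2e^{-\ell}$. The same bound holds for $Z_2$, which is centered Gaussian with variance at most $IP/2$.

Given the signatures, $Z_3$ is centered Gaussian with variance at most $PV/2+\sigma_z^2$, where $V=\sum_i(X_i^2+X_i'^2)$. Since $\E e^{V/4}=2^I$, we have $\Pr(V>8I)\le e^{-I}\le e^{-\ell}$. Thus $|Z_3|\le\sqrt{2\ell(4IP+\sigma_z^2)}$ except with probability $3e^{-\ell}$. Altogether,
\begin{equation}\label{eq:conc}
\Pr\Bigl(|\langle\mathbf e,\mathbf r-\E\mathbf r\rangle|>5\sqrt{\ell(IP+\sigma_z^2)}\Bigr)\le7e^{-\ell}.
\end{equation}

By \eqref{eq:mean}, $\E\hat{\boldsymbol\phi}=I^{-1}\sum_i\boldsymbol\phi_i$. For $l\ne0$, let $\mathbf e$ be the normalized indicator of the $|l|\le D/2$ cells between $c$ and $c_l$. Equations \eqref{eq:phi}, \eqref{eq:level}, and \eqref{eq:shape} give
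\[
|\hat q_l-\bar q(c_l)-\xi_k|=\Delta\,\frac{M-m}2\,\frac{\sqrt{2\pi D|l|}}{\beta I\sqrt P}\,|\langle\mathbf e,\mathbf r-\E\mathbf r\rangle| .
\]
Use $\Delta D/2\le w$, \eqref{eq:conc}, and $5\sqrt\pi<9$. Except with probability $7e^{-\ell}$,
\begin{equation}\label{eq:sketch}
|\hat q_l-\bar q(c_l)-\xi_k|\le9(M-m)\zeta w .
\end{equation}

\textbf{Step 3: Adaptive centers.} The half-width $w$ of round $k$ is deterministic. At most $2I+3\le3I$ points of that round's lattice lie in $\Lambda$ and within $w$ of $\lambda^\star$. For each such point, consider the estimates that would result from using it as the center, with the actual channel and the actual noise of round $k$. Let $\mathcal E$ be the event that \eqref{eq:sketch} holds for all rounds, all these centers, and all $l$. Then
\[
\Pr(\mathcal E^c)\le K\cdot3I\cdot2N_r\cdot7e^{-\ell}=\omega^2/4 .
\]
Write $e_k=|\lambda^k-\lambda^\star|$. If $e_{k-1}\le R_{k-1}$, the actual center is one of these points. On $\mathcal E$, \eqref{eq:onestep} then gives
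\[
e_k\le\Bigl(1+\frac1I\Bigr)\Bigl(\frac{M-m}{2MN_r}+9\,\frac{M-m}m\,\zeta\Bigr)R_{k-1}+\frac{|\xi_k|}m .
\]
Since $I>400$ and $1/I\le\zeta$, the coefficient of $R_{k-1}$ is at most $\theta_2$. So on $\mathcal E$,
\begin{equation}\label{eq:rec}
e_{k-1}\le R_{k-1}\quad\Longrightarrow\quad e_k\le\theta R_{k-1}+|\xi_k|/m .
\end{equation}
If $N=1$, \eqref{eq:rec} follows directly from \eqref{eq:onestep} for every channel, and we let $\mathcal E$ be the whole sample space.

\textbf{Step 4: Summing the errors.} Let $\|\cdot\|$ denote the $L^2$ norm. For $k<K$, let $B_k$ be the event that $k$ is the first index with $|\xi_k|>\tau_k\nu_k$. If $\mathcal E$ occurs and no $B_k$ does, induction with \eqref{eq:rec} gives $e_K\le R_K+|\xi_K|/m$. This part of the error has norm at most $R_K+\nu_K/m$.

By \eqref{eq:radii}, $R_j\le\theta^{j-K}R_K$ for all $j$. Also $|\lambda^{j+1}-\lambda^j|\le2R_j$ always. On $\mathcal E\cap B_k$ we therefore have
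\[
e_K\le R_k+\frac{(|\xi_k|-\tau_k\nu_k)_+}m+2\sum_{j=k}^{K-1}R_j\le5\theta^{k-K}R_K+\frac{(|\xi_k|-\tau_k\nu_k)_+}m .
\]
The bound $\Pr(|\xi_k|>x\nu_k)\le e^{-x^2/2}$ gives $\Pr(B_k)\le\theta^{4(K-k)}$. Integrating it gives $\E(|\xi_k|-\tau_k\nu_k)_+^2\le2\nu_k^2\theta^{4(K-k)}$. Since $\tau_k\ge\sqrt2$, we have $\sqrt2\,\nu_k/m\le R_k\le\theta^{k-K}R_K$. Hence
\[
\|e_K\mathbf 1_{\mathcal E\cap B_k}\|\le6\theta^{K-k}R_K .
\]
The events are disjoint and $\theta<1/2$, so
\[
\|e_K\mathbf 1_{\mathcal E}\|^2\le(R_K+\nu_K/m)^2+12R_K^2\le(4R_K+\nu_K/m)^2 .
\]
As $e_K\le2R$, we also have $\|e_K\mathbf 1_{\mathcal E^c}\|\le\omega R$. Finally,
\[
R_K=\theta^KR+\frac1m\sum_{j=1}^{K-1}\theta^j\sqrt{8j\ln(1/\theta)}\;\nu_{K-j}.
\]
The inequality $xe^{-x}\le1/e$ gives $\theta^j\sqrt{8j\ln(1/\theta)}\le\sqrt{8/e}\;\theta^{j/2}$. Since $4\sqrt{8/e}<7$, \eqref{eq:main} follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
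We build demand curves on a tree of nested price intervals. The child interval that contains the equilibrium is selected by a sum of labels held by different prosumers. No sender knows which child matters, so one transmission reveals little about the labels inside it.

Condition on the shared seed. If $N_r\le\sqrt I$, split the prosumers into $G=2$ \emph{parties} of sizes $\lfloor I/2\rfloor$ and $\lceil I/2\rceil$, and put $\mathsf C=N_r\Gamma$. Otherwise use $G=I$ parties of size one, and put $\mathsf C=\Gamma$. Write $\mathcal I_j$ for party $j$. In both cases
\begin{equation}\label{eq:parties}
\mathsf C\ge1,\qquad \sqrt G\,\mathsf C\le\sqrt2\,\Gamma\min\{N_r,\sqrt I\},\qquad \frac I{G|\mathcal I_j|}\le\frac32,\qquad G|\mathcal I_j|^2\le I^2 .
\end{equation}

\textbf{Step 1: The random game.} Set
\[
\varphi=2^{-10},\quad \delta_0=2^{-11},\quad \varepsilon=\frac{\kappa\varphi}3,\quad s_0=G,\quad s_k=\sqrt G\ \ (k\ge1),\quad
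\mathsf n_k=\Bigl\lceil\frac{160\,G\mathsf C}{\varepsilon\delta_0s_k}\Bigr\rceil .
\]
The tree has depths $0,\dots,K$ and root $v_0=\Lambda$. A node $v$ of depth $k$ is an interval with center $c_v$ and half-width $W_k=R/(\mathsf n_0\cdots\mathsf n_{k-1})$. Its \emph{plateau} is the set $|\lambda-c_v|\le(1-\varphi)W_k$. If $k<K$, divide $v$ into $\mathsf n_k$ equal cells. Its children are the cells contained in the plateau.

Party $j$ has a label $\chi_{j,v}$, uniform on $[-1,1]$, at every node $v$. At the root, the first $\lfloor G/2\rfloor$ parties share one label and the remaining parties share another. Apart from this sharing, all labels are independent.

Fix a $C^1$ function $B:\R\to[0,1]$ that vanishes outside $(-1,1)$, equals $1$ on $[-1+\varphi,1-\varphi]$, and has $|B'|\le2/\varphi$. Let $|v|$ be the depth of $v$. For $i\in\mathcal I_j$, put
\[
q_i(\lambda)=\frac{M+m}2\Bigl(\lambda^0-\lambda+\frac I{G|\mathcal I_j|}F_j(\lambda)\Bigr),\qquad
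F_j(\lambda)=\varepsilon\sum_v\chi_{j,v}W_{|v|}\,B\Bigl(\frac{\lambda-c_v}{W_{|v|}}\Bigr).
\]
Descendants lie in the plateau of their ancestors, so at each price at most one summand has nonzero derivative. Hence $|F_j'|\le2\varepsilon/\varphi=2\kappa/3$, and \eqref{eq:parties} gives $-q_i'\in[m,M]$. Each $F_j$ vanishes at the endpoints of $\Lambda$. It follows that $\lambda^\star\in\Lambda$ and that $|q_i|\le MR$ on $\Lambda$, so $|b_i|\le L_0$ there. By Lemma~\ref{lem:slopes}, these curves come from a game satisfying Assumptions~\ref{as:1}--\ref{as:3}, in which $(f_i,u_i)$ depends only on the labels of the party of $i$.

Call a point \emph{central} in an interval if its distance from the center is at most $1-3\varphi$ times the half-width. Start from $\tilde\lambda_0=\lambda^0$. As long as $\tilde\lambda_k$ is central in $v_k$, define
\[
S_k=\sum_j\chi_{j,v_k},\qquad \tilde\lambda_{k+1}=\tilde\lambda_k+\varepsilon W_kS_k/G .
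\]
Then $|\tilde\lambda_{k+1}-c_{v_k}|\le(1-2\varphi)W_k$. Since $\mathsf n_k\ge2/\varphi$, for $k<K$ the cell containing $\tilde\lambda_{k+1}$ is a child of $v_k$. Call it $v_{k+1}$, breaking ties to the left. If $\tilde\lambda_k$ is central in $v_k$ for all $k\le K$, then $\tilde\lambda_{K+1}$ lies in the plateaus of $v_0,\dots,v_K$ and in no other node. Substitution gives $\bar q(\tilde\lambda_{K+1})=0$, that is,
\begin{equation}\label{eq:root}
\lambda^\star=\tilde\lambda_K+\varepsilon W_KS_K/G .
\end{equation}

\textbf{Step 2: Additional public information.} Write $\mathbf z^k=\sum_j\mathbf z_j^k$ with independent $\mathbf z_j^k\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I/G)$. After round $k$, publish for every party
\[
\mathbf Y_j^k=\sum_{i\in\mathcal I_j}\mathbf h_ix_i^k+\mathbf z_j^k
\]
and, if $v_{k-1}$ is defined, the label $\chi_{j,v_{k-1}}$. Let $T_k$ be everything published in rounds $1,\dots,k$. It determines $\mathbf y^1,\dots,\mathbf y^k$, and it determines $\tilde\lambda_k$ and $v_k$ when they are defined.

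The \emph{state} of a party consists of its labels and private random draws. Given $T_k$ with $k\ge1$, the states of the parties are independent. Indeed, they are independent given the two root labels, which belong to $T_1$. Each published item is generated from the earlier public history, the state of one party, and fresh noise, so conditioning on it preserves the product form.

Given $T_k$, the signal part of $\mathbf Y_j^{k+1}$ lies in a fixed complex subspace of dimension at most $\min\{N_r,|\mathcal I_j|\}$. Its second moment is at most $|\mathcal I_j|^2P\bar h^2$. The Gaussian maximum entropy bound and \eqref{eq:parties} therefore show that, conditionally on $T_k$, the mutual information between the labels of party $j$ and $\mathbf Y_j^{k+1}$ is at most $\mathsf C$.

Let $\mathsf D_j$ be the relative entropy of the conditional law, given $T_k$, of party $j$'s labels on the subtree rooted at $v_k$, with respect to the product uniform law. Call $T_k$ \emph{good} if all earlier histories are good, $\tilde\lambda_k$ is central in $v_k$, and
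\[
\frac1G\sum_j\mathsf D_j\le\delta_0 .
\]
The empty history $T_0$ is good. In Steps 3 and 4 we condition on a good $T_k$ and write $\chi_j=\chi_{j,v_k}$ and $\mathbf Y_j=\mathbf Y_j^{k+1}$.

\textbf{Step 3: No party can predict the sum.} We claim that $\operatorname{Var}S_k\le s_k^2$, and that there are events $E\subseteq E_j$, $1\le j\le G$, with $\Pr(E^c)\le1/8$ and
\begin{equation}\label{eq:anti}
\Pr(E_j,\ S_k\in\mathcal B\mid\chi_j,\mathbf Y_j)\le5|\mathcal B|/s_k
\end{equation}
for every Borel set $\mathcal B$ of Lebesgue measure $|\mathcal B|$. For $k=K$, omit $\mathbf Y_j$.

For $k=0$, take all these events to be certain. We have $|S_0|\le G$. The root label not held by party $j$ is independent of $(\chi_j,\mathbf Y_j)$ and has coefficient at least $G/3$ in $S_0$. So the conditional density of $S_0$ is at most $3/(2G)$.

For $k\ge1$, the $\chi_j$ are independent and bounded by $1$, which gives the variance bound. Let $\pi_j$ be the density of $\chi_j$, and let $\mathsf t_j$ be its total variation distance from the uniform density $1/2$. By data processing, Pinsker's inequality, and concavity, $G^{-1}\sum_j\mathsf t_j\le\sqrt{\delta_0/2}=1/64$. Call party $j$ \emph{light} if $\mathsf t_j\le1/4$ and $\pi_j(\chi_j)\le1$. Where $\pi_j>1$ we have $\pi_j\le2(\pi_j-1/2)$, so $\Pr(\pi_j(\chi_j)>1)\le2\mathsf t_j$. Thus party $j$ fails to be light with probability at most $4\mathsf t_j$. Conditionally on being light, its label has density at most $2$.

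Let $E$ be the event that more than $G/2$ parties are light. Markov's inequality gives $\Pr(E^c)\le1/8$. Let $E_j$ be the event that at least $G/3$ parties other than $j$ are light. Then $E\subseteq E_j$.

We use the following consequence of results of Rogozin and Ball~\cite[Theorem~1.2]{rv}: a sum of $n$ independent real variables with densities at most $H$ has density at most $H\sqrt{2/n}$. Condition on $(\chi_j,\mathbf Y_j)$ and on which other parties are light. Their labels remain independent. On $E_j$, the density of $S_k$ is then at most $2\sqrt{6/G}<5/\sqrt G$. This proves \eqref{eq:anti}.

\textbf{Step 4: A good history stays good with probability at least $1/2$.} Let $k<K$. Each cell of $v_k$ corresponds to an interval of values of $S_k$ of length
\[
\mathsf w=\frac{2G}{\varepsilon\mathsf n_k}\le\frac{\delta_0s_k}{80\,\mathsf C}.
\]
By Chebyshev's inequality, $|S_k-\E S_k|\le3s_k$ except with probability $1/9$. Within this range, the values for which $\tilde\lambda_{k+1}$ is not central in its cell have measure at most $3\varphi(6s_k+2\mathsf w)\le21\varphi s_k$. By \eqref{eq:anti}, the probability that $E$ occurs and $S_k$ takes such a value is at most $105\varphi<1/8$.

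For a child $v$ of $v_k$, let $\mathsf D_{j,v}$ be the relative entropy of party $j$'s labels on the subtree of $v$, conditioned further on $(\chi_j,\mathbf Y_j)$. Conditioning on $\mathbf Y_j$ increases the expected relative entropy on the subtree of $v_k$ by a mutual information, which is at most $\mathsf C$. The chain rule and the superadditivity of relative entropy with respect to a product law give
\[
\E\sum_v\mathsf D_{j,v}\le\mathsf D_j+\mathsf C .
\]
Given $(\chi_j,\mathbf Y_j)$, the items published by the other parties in this round are independent of party $j$'s labels. This follows from Step 2 if $k\ge1$, and from the construction if $k=0$. So the relative entropy of party $j$ associated with $T_{k+1}$ is $\mathsf D_j'=\mathsf D_{j,v_{k+1}}$. Each $\mathsf D_{j,v}$ is a function of $(\chi_j,\mathbf Y_j)$, and \eqref{eq:anti} yields
\[
\E[\mathsf D_j'\mathbf 1_E]\le\E\sum_v\mathsf D_{j,v}\Pr(E_j,\ v_{k+1}=v\mid\chi_j,\mathbf Y_j)\le\frac{5\mathsf w}{s_k}(\mathsf D_j+\mathsf C).
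\]
The average of the right side over $j$ is at most $\delta_0(\delta_0+\mathsf C)/(16\mathsf C)\le\delta_0/8$. So the probability that $E$ occurs and $G^{-1}\sum_j\mathsf D_j'>\delta_0$ is at most $1/8$. Including $\Pr(E^c)$, the four exceptional probabilities sum to less than $1/2$.

\textbf{Step 5: The remaining error.} By Step 4, $T_K$ is good with probability at least $2^{-K}$. Given a good $T_K$, the output $\hat\lambda$ is fixed. By \eqref{eq:anti}, any fixed interval of length $\sqrt G/10$ contains $S_K$ with probability at most $1/8+1/2$. So by \eqref{eq:root}, with conditional probability at least $3/8$,
\[
|\hat\lambda-\lambda^\star|\ge\frac{\varepsilon W_K}{20\sqrt G}\ge\frac{\varepsilon R}{20}\Bigl(\frac{\varepsilon\delta_0}{320\sqrt G\,\mathsf C}\Bigr)^K .
\]
The last inequality uses $\mathsf n_0\le320\,\mathsf C/(\varepsilon\delta_0)$ and $\mathsf n_k\le320\sqrt G\,\mathsf C/(\varepsilon\delta_0)$ for $k\ge1$. Square, multiply by $\frac38\,2^{-K}$, and apply \eqref{eq:parties}. Since $\varepsilon/\kappa$ and $\delta_0$ are universal constants, the theorem follows. \hfill$\square$

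\section{Proofs of the Corollaries}
\textbf{Corollary~\ref{cor:calib}.} We have $\nu_k\ge2L/(I\mu)$, so $\eta_kL^2\le\mu^2\sigma_z^2/8$. The first condition in \eqref{eq:cond} then gives \eqref{eq:power}. If $\psi\le\beta$, the right side of \eqref{eq:privB} is at most
\[
\mu^2(1-s)(1-\sqrt\theta)\sum_{j\ge0}\theta^{j/2}+25K\beta^2=\mu^2 .
\]
If $\psi>\beta$, nothing is disclosed. This proves privacy.

To bound $\Pr(\psi>\beta)$, we may assume $N_r>1$. Put $x=\sqrt D+\sqrt{2\ell}\le2\sqrt{N_r+\ell}$. Gaussian concentration gives $\max_i\|\mathbf v_i\|_2\le x$ except with probability $Ie^{-\ell}$. Restricted to the hyperplane $\sum_jo_j|g_j|=0$, the map $\mathbf o\mapsto\sum_jo_j\mathbf v_j$ is a $D\times(I-1)$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt{I-1}-\sqrt D-t$ except with probability $e^{-t^2/2}$~\cite{ds}. Take $t=\sqrt{2\ell}$. By \eqref{eq:cond}, $\sqrt{I-1}\ge2x/\beta$. Hence
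\[
\psi\le\frac x{\sqrt{I-1}-x}\le\beta
\]
except with probability $(I+1)e^{-\ell}\le\omega^2$. The silent case therefore adds at most $\omega R$ to \eqref{eq:main}. Summing the geometric series in \eqref{eq:main} gives \eqref{eq:calib}. \hfill$\square$

\textbf{Corollary~\ref{cor:minimax}.} As $I\to\infty$, $m\to\gamma_-$ and $M\to\gamma_+$. Take $s=1/\ln I$ and $\omega=I^{-2}$ in Corollary~\ref{cor:calib}. Since $\alpha<1$, \eqref{eq:cond} holds for large $I$. Also $\theta=I^{-\min\{\alpha,1/2\}+o(1)}$. Both upper bounds follow from \eqref{eq:calib}.

For the lower bound, put $\bar h^2=\max_i|g_i|^2+2IN_r$. By Markov's inequality, $\max_i\|\mathbf h_i\|_2\le\bar h$ with probability at least $1/2$. The distribution of games in Theorem~\ref{thm:lower} is the same for all these channels, and $\Gamma=O(\log I)$. So the minimax mean squared error is at least $I^{-2K\min\{\alpha,1/2\}-o(1)}$.

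It remains to prove the bound $\Omega(I^{-2})$, which is a standard two-point argument. In one game let $q_i(\lambda)=m(\lambda^0-\lambda)$ for all $i$. In a second game add $L/2$ to $q_1$. Since $L\ge2L_0$, both games satisfy Assumptions~\ref{as:1}--\ref{as:3} for large $I$. They are adjacent, and their equilibrium prices differ by $L/(2mI)$. Under $\mu$-GDP, the two output laws have total variation distance at most $\mu/\sqrt{2\pi}<1/2$. For one of the games, the error is therefore at least $L/(4mI)$ with probability at least $1/4$. \hfill$\square$

\end{document}
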